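\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\epsilon}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\RP}{\mathrm{RP}}

\title{Exact Algorithms for NP-hard Permutation Problems\\ from Predictions with Locally Bounded Adversarial Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bampis, Escoffier, Fotakis, Patsilinakos and Xefteris showed that TSP and other NP-hard permutation problems can be solved in polynomial time from pairwise predictions about an optimal ordering, if the predictions err independently with probability at most $1/2-\eps$. We show that the errors need not be random. It is enough that, for every $d$, each element has at most $(1/2-\eps)d+O(\log n)$ wrong predictions with its $d$ nearest successors in the optimal ordering, and likewise with its $d$ nearest predecessors. Under this condition, for every fixed $\eps>0$, a deterministic polynomial time algorithm solves every permutation problem with a Held--Karp type recurrence. The rate $1/2$ is optimal unless $\NP=\RP$.

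Earlier algorithms first sort the elements approximately. In our model this is possible for error rates below $1/4$ and impossible above $1/4$. We prove instead that any set of predictions is compatible with only polynomially many \emph{prefix sets}, and that these can be listed. The rate $1/4$ is also the threshold for parsimony: below it $O(n\log^2 n)$ predictions suffice, while above it a polynomial time algorithm for TSP needs $n^{2-o(1)}$ predictions unless $\NP=\RP$.
\end{abstract}

\section{Introduction}

A learning-augmented algorithm receives, along with its input, advice from a predictor that may be wrong~\cite{LV}. Most work in the area concerns online problems, but predictions also help with computational hardness. Predictions that are slightly better than random improve the approximability of \textsc{MaxCut} and other constraint satisfaction problems~\cite{CDGLP,GMM}, and they speed up exponential time algorithms for subset problems~\cite{BDS}. Approximation guarantees for TSP from edge predictions are given in~\cite{EGPV}.

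Bampis et al.~\cite{BEFPX} obtained a stronger kind of guarantee for permutation problems. Their predictor says, for any two elements, which one comes first in a fixed optimal ordering. If the answers are independent and each is correct with probability at least $1/2+\eps$, then all decomposable and all $c$-local problems can be solved \emph{exactly} in polynomial time. These include TSP, Maximum Acyclic Subgraph, Minimum Linear Arrangement and $1|prec|\sum C_j$. The method has two steps. The noisy sorting algorithm of Braverman and Mossel~\cite{BM} places every element within $O(\log n)$ of its optimal position, and dynamic programming does the rest. A subsequent paper~\cite{BEFMX} applies the second step to parallel machines, and asks what kind of noise, and how much of it, still allows an optimal solution to be recovered.

Independence is the weak point of this model. A trained predictor derives its $\binom n2$ answers from one representation of the instance, and if it misjudges a group of elements then many answers fail together. Braverman and Mossel remark that independence can be relaxed to a bound on the error probability of each answer conditioned on the others, but this still excludes such failures. In this paper we remove the probabilistic assumption altogether.

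Call the predictions \emph{$(p,k)$-faithful} to an ordering if, for every element $u$ and every $d$, at most $pd+k$ of the predictions between $u$ and the next $d$ elements are wrong, and the same holds for the previous $d$ elements. Subject to this, an adversary who knows the instance and the algorithm chooses the errors. We consider \emph{prefix problems}, whose objective is a sum or a maximum of efficiently computable terms, each depending on a prefix set of the ordering and on its last few elements. Both classes of~\cite{BEFPX} are of this form, and so are cutwidth, pathwidth and treewidth. Formal definitions are in Section~\ref{sec:prelim}.

\begin{theorem}\label{thm:main}
Fix $0<\eps\le 1/4$ and a prefix problem. Given an instance on $n$ elements, an integer $k\ge1$, and predictions that are $(1/2-\eps,k)$-faithful to some optimal ordering, an optimal ordering can be found deterministically in time $2^{O(k/\eps^2)}$ times a polynomial in the input size. In particular, the time is polynomial for $k=O(\log n)$.
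\end{theorem}

This cannot be proved by sorting. Once the error rate exceeds $1/4$, the same predictions can be faithful to two orderings that place an element $\Omega(n)$ positions apart. However, the dynamic program only needs a short list that contains the prefix sets of an optimal ordering, and the objective function can then choose among them. Our main technical result is that such a list always exists and can be computed.

\begin{theorem}\label{thm:list}
Let $0<\eps\le 1/4$, $k\geq 1$ and $n\ge2$. For arbitrary predictions $q$ on $n$ elements, let $\mathcal P$ be the family of all prefix sets of all orderings to which $q$ is $(1/2-\eps,k)$-faithful. Then
\[
|\mathcal P|\le M:=n^{O(\eps^{-4}\log^2(1/\eps))}\,2^{O(k/\eps)} .
\]
Given $q$, $\eps$ and $k$, a family containing $\mathcal P$ can be computed in time $M$ with probability at least $1-2^{-n}$, and deterministically in time $n^{(1/\eps)^{O(1)}}2^{O(k/\eps^2)}$.
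\end{theorem}

The randomized version has, up to the factor $\log^2(1/\eps)$, the exponent $O(\eps^{-4})$ that~\cite{BM} obtains for independent errors. Theorem~\ref{thm:main} also covers random errors with strong dependencies.

\begin{corollary}\label{cor:random}
Fix $\alpha>0$ and $0<\eps<1/2$, and let $k=\lceil(\alpha+3)\eps^{-1}\ln n\rceil$. Suppose that any $k$ predictions \emph{sharing a common element} are all wrong, with respect to a fixed optimal ordering, with probability at most $(1/2-\eps)^k$. Then every prefix problem is solved in polynomial time with probability at least $1-n^{-\alpha}$.
\end{corollary}

The algorithm of~\cite{BEFPX} is parsimonious in the sense of~\cite{IKPP}: it reads only $O(n\log n)$ predictions. Ours may read all of them. Our last theorem shows that this is essentially unavoidable for rates above $1/4$, and avoidable for rates below.

\begin{theorem}\label{thm:threshold}
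Fix $0\le p<1/2$.
\begin{enumerate}
\item[(a)] Let $p<1/4$. Given $k\geq1$ and predictions that are $(p,k)$-faithful to $\sigma$, a randomized polynomial time algorithm reads $O(n\log^2n)$ of them and, with high probability, finds the position of every element in $\sigma$ up to an additive $O(k)$. If $\sigma$ is optimal for a prefix problem and $k=O(\log n)$, the problem is then solved in polynomial time with no further predictions.
\item[(b)] Let $p>1/4$. For a constant $k$ and infinitely many $n$, there are predictions that are $(p,k)$-faithful to two orderings in which the positions of some element differ by $\Omega(n)$.
\item[(c)] Let $p>1/4$ and $\delta>0$. Unless $\NP=\RP$, no randomized polynomial time algorithm reading $O(n^{2-\delta})$ predictions solves metric TSP with probability $2/3$ whenever the predictions are $(p,131)$-faithful to an optimal tour.
\end{enumerate}
\end{theorem}

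Theorem~\ref{thm:list} is proved in Section~\ref{sec:proof} and Theorem~\ref{thm:threshold} in Section~\ref{sec:rate}. There we also show that Theorem~\ref{thm:main} fails at rate $1/2$ unless $\NP=\RP$, and that $|\mathcal P|$ can be as large as $n^{\Omega(1/\eps)}$ and as large as $2^{\Omega(k/\eps)}$. We do not determine the optimal exponent of $n$, nor on which side of Theorem~\ref{thm:threshold} the rate $p=1/4$ falls.

Sorting with persistent random errors has been studied further by Geissmann, Leucci, Liu and Penna~\cite{GLLP17,GLLP25}. Their analysis of Window Sort~\cite{GLLP17} passes through a deterministic bound on the errors of each element in windows around it, for a small constant rate, and our proof of Theorem~\ref{thm:threshold}(a) uses a windowed score of the same kind. Other adversarial models confine the errors to elements of similar value~\cite{AFHN} or to a set of corrupted elements~\cite{JKY}. All these works aim at a single approximate ordering. Faithfulness is a strict form of the feedback property of median orders~\cite{HT}, by which every tournament is $(1/2,0)$-faithful to some ordering. The gap between $1/4$ and $1/2$ parallels the gap between unique decoding and list decoding of binary codes.

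Several ingredients of our proof come from the study of dense instances. Guessing the labels of a small sample is due to Arora, Karger and Karpinski~\cite{AKK}, and was applied to locally stable cuts in~\cite{BDLS}. Following it with a correction step appears in~\cite{KS09} and, to count communities, in~\cite{BBBCT}. Our derandomization uses low-rank approximation in the manner of Frieze and Kannan~\cite{FK}, and we bound the number of solutions by the inverse of a success probability, as in~\cite{KaSt}. What we add is a multiscale scheme that locates one prefix set exactly while guessing only a constant number of bits per scale.

\section{Background and Overview}\label{sec:prelim}

\subsection{Definitions}

Let $V$ be a set of $n\geq2$ elements. An \emph{ordering} is a bijection $\sigma:V\to[n]$, where $\sigma(u)$ is the position of $u$. Its \emph{prefix sets} are $P_j=\{v:\sigma(v)\le j\}$ for $0\le j\le n$. The \emph{predictions} are values $q(u,v)=-q(v,u)\in\{-1,1\}$ for $u\ne v$, where $q(u,v)=1$ claims that $u$ comes before $v$. We put $q(u,u)=0$. Reading a prediction again gives the same value.

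A \emph{window of $u$ of length $d$} is the set of the $d$ elements immediately after $u$ in $\sigma$, or the set of the $d$ elements immediately before it.

\begin{definition}\label{def:faithful}
The predictions are \emph{$(p,k)$-faithful} to $\sigma$ if, for every $u\in V$ and every window $W$ of $u$, at most $p|W|+k$ of the predictions $q(u,v)$, $v\in W$, disagree with $\sigma$. We call $p$ the \emph{rate} and $k$ the \emph{slack}.
\end{definition}

The next definition is the notion of a permutation problem of bounded degree of Koivisto and Parviainen~\cite{KP}, over the $(\min,+)$ or $(\min,\max)$ semiring. Maximization problems are handled by changing signs.

\begin{definition}\label{def:prefix}
A \emph{prefix problem} asks for an ordering $(v_1,\dots,v_n)$ of $V$ that minimizes
\[
\bigoplus_{j=1}^n w\big(\{v_1,\dots,v_j\};\,v_{j-c},\dots,v_j\big).
\]
Here $\oplus$ is either the sum or the maximum, $c\geq0$ is a constant, and elements with index below $1$ are omitted. The function $w$ takes values in $\mathbb Q\cup\{\infty\}$ and is computable in polynomial time from the instance.
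\end{definition}

\subsection{Framework Overview}

The recurrence of Held and Karp~\cite{HK} can be restricted to any family of sets.

\begin{lemma}\label{lem:dp}
Given an instance of a prefix problem and a family $\mathcal F$ of subsets of $V$, a cheapest ordering among those whose nonempty prefix sets all lie in $\mathcal F$ can be found in time $|\mathcal F|$ times a polynomial in the input size.
\end{lemma}

\begin{proof}
Form a digraph whose nodes are the pairs $(P,\tau)$, where $P\in\mathcal F\cup\{\emptyset\}$ and $\tau$ is a sequence of $\min\{c,|P|\}$ elements of $P$. For $v\notin P$ with $P\cup\{v\}\in\mathcal F$, add an arc of weight $w(P\cup\{v\};\tau,v)$ from $(P,\tau)$ to $(P\cup\{v\},\tau')$, where $\tau'$ consists of the last $\min\{c,|P|+1\}$ entries of $(\tau,v)$. The digraph is acyclic and has at most $(|\mathcal F|+1)n^{c+1}$ arcs. The orderings in question are the paths from the node with $P=\emptyset$ to a node with $P=V$. So it suffices to compute a shortest path or a bottleneck path.
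\end{proof}

Theorem~\ref{thm:main} follows from Lemma~\ref{lem:dp} and the deterministic part of Theorem~\ref{thm:list}. The list depends only on the predictions, so the same list serves every objective. The output costs no more than any ordering to which the predictions are faithful, whether or not that ordering is optimal.

We now outline the proof of Theorem~\ref{thm:list}. Fix a position $t$. We want to output $P_t$ with inverse polynomial probability. Faithfulness implies that the function $j\mapsto\sum_{v\in P_j}q(v,u)$ has a peak at the position of $u$, so an element can be located if the prefix sets around it are roughly known. Suppose that we have narrowed down the elements near position $t$ to a set of size $O(L)$. We sample a \emph{constant} number of them and guess their rough positions. This locates most elements of the set. We then use all the located elements as a new reference, and because faithfulness holds for every element, this locates \emph{every} element of a somewhat smaller set. We can now replace $L$ by $L/2$. Each halving succeeds with constant probability, and there are $O(\log n)$ halvings.

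The second step is essential. A sample large enough to locate every element directly would have size about $\log L$, and guessing such a sample at every scale would take quasi-polynomial time.

\section{Prefix Problems and Faithful Predictions}\label{sec:examples}

\subsection{Examples of prefix problems}

\paragraph{Local problems.}
A $c$-local problem in the sense of~\cite{BEFPX} is a prefix problem in which $w$ ignores its first argument. For TSP, we run the dynamic program once for each choice of the first city, so that the last term can include the edge closing the tour. Predictions are faithful to a tour if they are faithful to the tour listed from some city in some direction.

\paragraph{Decomposable problems.}
In~\cite{BEFPX}, a problem is decomposable if its objective is the value on $[1,n]$ of a function $g$ of intervals of positions, with the following property. The value of $g$ on an interval depends only on the ordering inside it and on the sets of elements to its left and right. Moreover, for $i<s<j$, the value on $[i,j]$ is the sum of the values on $[i,s]$ and $[s+1,j]$ and of a term $h$ that depends only on the sets involved. We assume that $g$ and $h$ are computable in polynomial time.

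Apply this with $i=1$ and $s=j-1$, for $j=n,n-1,\dots,3$. The objective becomes the value of $g$ on $[1,2]$ plus, for each $j\ge3$, the value of $g$ on $[j,j]$ and one term $h$. The first quantity is determined by $P_2$ and $v_2$, and the others by $P_j$ and $v_j$. So every decomposable problem is a prefix problem with $c=0$.

\paragraph{Width parameters.}
Cutwidth, pathwidth and treewidth are prefix problems with $\oplus=\max$ and $c=0$~\cite{BFKKT}. For treewidth, $w(P;v)$ is the number of vertices outside $P$ that can be reached from $v$ by a path whose internal vertices lie in $P$.

\subsection{Examples of faithful predictions}

If an ordering places every element within $\Delta$ of its position in $\sigma$, then its comparisons are $(0,2\Delta)$-faithful to $\sigma$. Thus the position-enhanced instances of~\cite{BEFPX} are a special case of our model. For random errors we use the moment bound of Schmidt, Siegel and Srinivasan~\cite{SSS}.

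\begin{proof}[Proof of Corollary~\ref{cor:random}]
Let $p=1/2-\eps$ and $p'=1/2-\eps/2$, and note that $p/p'\le1-\eps$. Fix an element and one of its windows, of length $d\geq k$, and let $X$ count the wrong predictions between them. Let $a$ be the least integer greater than $p'd+k$. Then
\[
\Pr[X\ge a]\le\frac{\mathbb E\binom Xk}{\binom ak}\le\frac{\binom dk p^k}{\binom ak}\le\Big(\frac{pd}{a-k}\Big)^k\le(1-\eps)^k\le n^{-\alpha-3}.
\]
Shorter windows satisfy Definition~\ref{def:faithful} trivially, and there are at most $2n^2$ windows in total. Hence the predictions are $(p',k)$-faithful with probability at least $1-n^{-\alpha}$, and Theorem~\ref{thm:main} applies.
\end{proof}

The hypothesis of the corollary holds in each of the following cases.
\begin{itemize}
\item The errors are $k$-wise independent and each has probability at most $1/2-\eps$. This includes the model of~\cite{BEFPX}.
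\item Each element $u$ has an independent random state $\xi_u$, such as a noisy embedding, and $q(u,v)$ is a function of $u,v,\xi_u,\xi_v$. Conditioned on any value of either state, it is wrong with probability at most $1/2-\eps$. In this case the errors at $u$ are independent given $\xi_u$.
\item The wrong pairs form an \emph{arbitrary} graph of maximum degree at most $(1/2-\eps)(n-1)$, whose vertices are matched to the elements by a uniformly random bijection.
\end{itemize}
In each case an adversary may afterwards correct any wrong predictions and falsify $O(\log n)$ further predictions per element. This only adds $O(\log n)$ to the slack.

\section{Proof of Theorem~\ref{thm:list}}\label{sec:proof}

By decreasing $\eps$ slightly we may assume that $1/\eps$ is an integer. Throughout this section we fix a position $t\in[n]$ and an ordering $\sigma$ to which $q$ is $(1/2-\eps,k)$-faithful. The procedures below know $t$, but $\sigma$ appears only in their analysis. All implied constants are absolute.

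\subsection{Locating one element}

For $u\in V$ and $U\subseteq V$, define
\[
F_u^U(j)=\sum_{v\in U\cap P_j}q(v,u).
\]
This function changes by at most $1$ when $j$ changes by $1$.

\begin{lemma}\label{lem:peak}
Let $J\subseteq[n]$ be an interval containing $\sigma(u)$, and let $U\supseteq\sigma^{-1}(J)$. If $G:J\to\mathbb R$ satisfies $|G(j)-F^U_u(j)|\le\beta$ for all $j\in J$, then every maximizer of $G$ is within $(\beta+2k)/\eps$ of $\sigma(u)$.
\end{lemma}

\begin{proof}
Let $i=\sigma(u)$ and $j\in J\setminus\{i\}$. If $j>i$, let $W$ be the set of elements at positions $i+1,\dots,j$. If $j<i$, let $W$ be the set of elements at positions $j+1,\dots,i-1$. In both cases $W\subseteq U$ is a window of $u$ with $|W|\ge|j-i|-1$. Also, $F^U_u(i)-F_u^U(j)$ is the number of correct predictions between $u$ and $W$ minus the number of wrong ones. Therefore
\[
F^U_u(i)-F_u^U(j)\ge2\eps|W|-2k\ge2\eps|j-i|-4k .
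\]
If $j$ maximizes $G$, the left side is at most $2\beta$.
\end{proof}

\subsection{Halving the scale}

We maintain estimates of all positions, with a precision that improves towards position $t$.

\begin{definition}
A function $x:V\to[n]$ is an \emph{$L$-estimate} if
\[
|x(u)-\sigma(u)|\le\tfrac12\max\{L,\,|\sigma(u)-t|\}\qquad\text{for all }u\in V.
\]
\end{definition}

Let $x$ be an $L$-estimate. Put $U(R)=\{u:|x(u)-t|\le R\}$ and $J(R)=[n]\cap[t-R,t+R]$. For every $R\ge L$,
\begin{equation}\label{eq:nest}
\sigma^{-1}(J(R))\subseteq U(2R)\qquad\text{and}\qquad\sigma(U(R))\subseteq J(2R).
\end{equation}
Indeed, $|\sigma(u)-t|\le R$ gives $|x(u)-t|\le3R/2$, while $|\sigma(u)-t|>2R$ gives $|x(u)-t|\ge|\sigma(u)-t|/2>R$. We use five sets, all computable from $x$:
\[
U_1=U(2L),\quad J_1=J(4L),\quad U_2=U(8L),\quad J_2=J(16L),\quad U_3=U(32L).
\]
By~\eqref{eq:nest},
\begin{equation}\label{eq:chain}
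U_1\subseteq\sigma^{-1}(J_1)\subseteq U_2\subseteq\sigma^{-1}(J_2)\subseteq U_3\subseteq\sigma^{-1}(J(64L)).
\end{equation}
We only consider scales $L\ge L_0:=256k/\eps^2$, and we set
\[
N=129L,\qquad b=\frac{\eps^2L}{256},\qquad h=\frac{8b}{\eps}=\frac{\eps L}{32}.
\]
Then $1\le|U_3|\le N$, $b\ge k$ and $h\ge32k$.

Let $\Gamma$ consist of the first point of $J_2$ and every $\lceil b\rceil$-th point of $J_2$ after it, so that $|\Gamma|=O(\eps^{-2})$. A \emph{table} is an array of numbers $Y_u(g)$, for $u\in U_2$ and $g\in\Gamma$. Its row $u$ is \emph{accurate} if
\[
|Y_u(g)-F^{U_3}_u(g)|\le5b\qquad\text{for all }g\in\Gamma.
\]
Given a table, let $z(u)\in\Gamma$ be a maximizer of $Y_u$.

\begin{lemma}\label{lem:row}
If row $u$ is accurate, then $|z(u)-\sigma(u)|\le h$.
\end{lemma}

\begin{proof}
For $j\in J_2$ let $G(j)=Y_u(g)$, where $g$ is the largest point of $\Gamma$ with $g\le j$. Since $j-g\le b$, the function $G$ is within $6b$ of $F_u^{U_3}$ on $J_2$, and $z(u)$ maximizes it. By~\eqref{eq:chain}, Lemma~\ref{lem:peak} applies with $J=J_2$ and $U=U_3$. It gives $|z(u)-\sigma(u)|\le(6b+2k)/\eps\le h$.
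\end{proof}

The next lemma is the correction step. Its conclusion holds for every element, including those whose rows are inaccurate.

\begin{lemma}\label{lem:clean}
From an $L$-estimate $x$ and a table with at most $h$ inaccurate rows, an $(L/2)$-estimate can be computed in polynomial time.
\end{lemma}

\begin{proof}
For $u\in U_1$, let $x'(u)$ be a maximizer over $J_1$ of
\[
G_u(j)=\sum_{v\in U_2:\ z(v)\le j}q(v,u).
\]
For $u\notin U_1$, let $x'(u)=x(u)$.

Let $u\in U_1$. The sums $G_u(j)$ and $F_u^{U_2}(j)$ differ only in the elements $v\in U_2$ for which exactly one of $z(v)\le j$ and $\sigma(v)\le j$ holds. By Lemma~\ref{lem:row}, such an element has an inaccurate row or satisfies $|\sigma(v)-j|\le h$. So there are at most $3h+1$ of them. By~\eqref{eq:chain}, Lemma~\ref{lem:peak} applies with $J=J_1$ and $U=U_2$, and
\[
|x'(u)-\sigma(u)|\le\frac{3h+1+2k}{\eps}\le\frac{4h}\eps\le\frac L4 .
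\]
If $u\notin U_1$, then $|\sigma(u)-t|>L$ by~\eqref{eq:nest}, and hence $|x'(u)-\sigma(u)|\le|\sigma(u)-t|/2$. So $x'$ is an $(L/2)$-estimate.
\end{proof}

It remains to find a good table. The important feature of the following bound is that it does not depend on $L$.

\begin{lemma}\label{lem:sample}
Let $0<\eta<1$. Given an $L$-estimate, a randomized procedure running in time polynomial in $n$, $1/\eps$ and $\log(1/\eta)$ outputs a table that has at most $2\eta|U_2|$ inaccurate rows with probability at least
\[
\exp\Big(-O\Big(\eps^{-4}\log\frac1\eps\,\log\frac1{\eps\eta}\Big)\Big).
\]
\end{lemma}

\begin{proof}
Draw $v_1,\dots,v_m$ uniformly from $U_3$ and labels $\lambda_1,\dots,\lambda_m$ uniformly from $\Gamma\cup\{\infty\}$, all independently. Output
\[
Y_u(g)=\frac{|U_3|}m\sum_{i:\ \lambda_i\le g}q(v_i,u).
\]
The \emph{true label} of $v$ is the least point of $\Gamma\cup\{\infty\}$ that is at least $\sigma(v)$. Whatever the sample, all labels are true with probability $(|\Gamma|+1)^{-m}$. Condition on this event. The sample is still uniform, and $\lambda_i\le g$ now holds exactly when $v_i\in P_g$.

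Thus $Y_u(g)$ is an average of $m$ independent variables with values in $[-N,N]$ and mean $F_u^{U_3}(g)$. By Hoeffding's inequality, row $u$ is inaccurate with probability at most
\[
2|\Gamma|\exp\Big(-\frac{25b^2m}{2N^2}\Big)=2|\Gamma|\exp\big(-\Omega(\eps^4m)\big).
\]
This is at most $\eta$ for some $m=O(\eps^{-4}\log(1/(\eps\eta)))$. By Markov's inequality, with conditional probability at least $1/2$ there are at most $2\eta|U_2|$ inaccurate rows. The overall probability is at least $\frac12(|\Gamma|+1)^{-m}$.
\end{proof}

\subsection{The randomized algorithm and the size of the list}

Let $s\ge0$ be the least integer with $2^sL_0\ge2n$, so that $s=O(\log n)$. Consider the following procedure, which gives up if $U_3$ is ever empty.
\begin{enumerate}
\item Start with $L=2^sL_0$ and the constant function $x\equiv t$, which is an $L$-estimate.
\item While $L>L_0$, draw a table by Lemma~\ref{lem:sample} with $\eta=h/(2N)=\Theta(\eps)$, update $x$ by Lemma~\ref{lem:clean}, and halve $L$.
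\item At $L=L_0$, draw a table by Lemma~\ref{lem:sample} with $\eta=1/(3n)$, and compute $z$.
\item Output the set consisting of the elements $u\notin U_2$ with $x(u)\le t$, the elements $u\in U_2$ with $z(u)<t-h$, and a uniformly random subset of $\{u\in U_2:|z(u)-t|\le h\}$.
\end{enumerate}

Given that $x$ is an $L$-estimate, a round of Step~2 produces an $(L/2)$-estimate with probability $\exp(-O(\eps^{-4}\log^2(1/\eps)))$. So we reach an $L_0$-estimate with probability $n^{-O(\eps^{-4}\log^2(1/\eps))}$. With a further probability of the same form, the table of Step~3 has no inaccurate row.

Suppose that all this happens, and note that now $h=8k/\eps$. An element $u\notin U_2$ has $|\sigma(u)-t|>L_0$, so $x(u)$ and $\sigma(u)$ lie strictly on the same side of $t$. An element $u\in U_2$ with $|z(u)-t|>h$ is classified correctly by Lemma~\ref{lem:row}. The remaining elements satisfy $|\sigma(u)-t|\le2h$, so there are at most $4h+1$ of them. Altogether, the output equals $P_t$ with probability at least
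\[
\theta=n^{-O(\eps^{-4}\log^2(1/\eps))}\,2^{-O(k/\eps)} .
\]

The procedure does not depend on $\sigma$. It therefore outputs \emph{each} member of $\mathcal P$ of size $t$ with probability at least $\theta$. These events are disjoint, so $|\mathcal P|\le1+n/\theta$. Now run the procedure $\lceil2n/\theta\rceil$ times for each $t$, and add the empty set to the outputs. Each of the at most $2^n$ members of $\mathcal P$ is missed with probability at most $e^{-2n}$. This proves the bound on $|\mathcal P|$ and the randomized part of Theorem~\ref{thm:list}.

\subsection{The deterministic algorithm}

Let $Q$ be the matrix with rows indexed by $U_2$, columns indexed by $U_3$, and entries $Q_{uv}=q(v,u)$. The column $(F_u^{U_3}(g))_{u\in U_2}$ of the exact table is $Q\mathbf 1_X$ for $X=U_3\cap P_g$. We replace sampling by a small net for all vectors of this form. Vector norms below are Euclidean.

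\begin{lemma}\label{lem:net}
Let $Q$ have entries in $\{-1,0,1\}$ and at most $N$ rows and $N$ columns, and let $0<\delta\le1/2$ be rational. One can compute a set of $\exp(\delta^{-O(1)})$ vectors, in time polynomial in this number and in the size of the input, such that every $Q\mathbf 1_X$ is within distance $2\delta N^{3/2}$ of one of them.
\end{lemma}

\begin{proof}
Start with $R=Q$. While some column $r$ of $R$ has $\|R^{\top}r\|^2>\delta^4N^3$, record $r$ and replace $R$ by $R-rr^{\top}R/\|r\|^2$. This is Gram--Schmidt orthogonalization and can be done in exact rational arithmetic. The recorded vectors are pairwise orthogonal, and $R$ is always the projection of $Q$ onto their orthogonal complement. In particular $\|r\|^2\le N$. So each step decreases the squared Frobenius norm $\|R\|_F^2$ by $\|R^\top r\|^2/\|r\|^2>\delta^4N^2$. As $\|Q\|_F^2\le N^2$, the number $d$ of steps is at most $\delta^{-4}$.

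At the end, the operator norm of $R$ satisfies $\|R\|^4\le\|R^\top R\|_F^2\le\delta^4N^4$. Hence $\|R\mathbf 1_X\|\le\delta N^{3/2}$ for every $X$. If $d=0$, the zero vector suffices. Otherwise, $Q\mathbf 1_X-R\mathbf 1_X$ lies in the span of the recorded vectors and has norm at most $\|Q\mathbf 1_X\|\le N^{3/2}$. Scale each recorded vector by a power of two so that its norm is between $\delta N^{3/2}/(2d)$ and $\delta N^{3/2}/d$. Output all their integer combinations with coefficients of absolute value at most $2d/\delta+1$. By rounding coordinates, one of these is within $\delta N^{3/2}$ of $Q\mathbf 1_X-R\mathbf 1_X$.
\end{proof}

Given an $L$-estimate, form all tables whose $|\Gamma|$ columns belong to this net. In one of them the squared errors of all entries sum to at most $4|\Gamma|\delta^2N^3$. The number of inaccurate rows of that table is at most
\[
\frac{4|\Gamma|\delta^2N^3}{25b^2}=O(\eps^{-6}\delta^2L),
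\]
which is at most $h$ when $\delta$ is a small enough constant multiple of $\eps^4$. Applying Lemma~\ref{lem:clean} to every table gives $\exp((1/\eps)^{O(1)})$ functions, one of which is an $(L/2)$-estimate.

We branch over these functions in each round of Step~2, and discard a branch if $U_3$ is empty or has more than $N$ elements. The search tree has depth $O(\log n)$, so it has $n^{(1/\eps)^{O(1)}}$ leaves. It does not depend on $\sigma$, and for every admissible $\sigma$ some leaf is an $L_0$-estimate. At that leaf, $|U(2L_0)|\le8L_0+1$ by~\eqref{eq:nest}, and an element outside $U(2L_0)$ belongs to $P_t$ exactly when $x(u)\le t$. So at every leaf with $|U(2L_0)|\le8L_0+1$, we output the union of $\{u\notin U(2L_0):x(u)\le t\}$ with each subset of $U(2L_0)$. This costs a factor $2^{O(k/\eps^2)}$. Doing this for all $t$, and adding the empty set, completes the proof of Theorem~\ref{thm:list}. \qed

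\section{About the Error Rate}\label{sec:rate}

In this section, implied constants may depend on the rate $p$.

\subsection{Below $1/4$, approximate sorting is possible}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(a)]
Let $\gamma=1-4p>0$. We maintain a number $D$ and numbers $\ell_u$ such that $\ell_u\le\sigma(u)\le\ell_u+D$ for all $u$. Initially $\ell_u=0$ and $D=n$.

In one round, let $W_u=\{v\ne u:|\ell_v-\ell_u|\le D\}$. The elements of $W_u$ have positions in $[\ell_u-D,\ell_u+2D]$, so $|W_u|\le3D$. An element with $\ell_v<\ell_u-D$ certainly precedes $u$, and one with $\ell_v>\ell_u+D$ certainly follows it. Put
\[
\rho_u=1+|\{v:\ell_v<\ell_u-D\}|+|\{v\in W_u:q(v,u)=1\}| .
\]
Then $\rho_u-\sigma(u)$ is the number of wrongly predicted successors of $u$ in $W_u$ minus the number of wrongly predicted predecessors in $W_u$. By faithfulness,
\[
-p\big(\sigma(u)-\ell_u+D\big)-k\ \le\ \rho_u-\sigma(u)\ \le\ p\big(\ell_u+2D-\sigma(u)\big)+k .
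\]
By sampling $O(\log n)$ elements of $W_u$, we obtain $\hat\rho_u$ with $|\hat\rho_u-\rho_u|\le\gamma D/4$, except with an arbitrarily small inverse polynomial probability. Rearranging gives
\[
\hat\rho_u-p\ell_u-2pD-\frac{\gamma D}4-k\ \le\ (1-p)\sigma(u)\ \le\ \hat\rho_u-p\ell_u+pD+\frac{\gamma D}4+k .
\]
We thus have a new interval for every $\sigma(u)$, of common length
\[
\frac{(3p+\gamma/2)D+2k}{1-p}\le\Big(1-\frac\gamma2\Big)D+3k ,
\]
where we used $3p=1-p-\gamma$. After $O(\log n)$ rounds, $D\le6k/\gamma+1$. Each round reads $O(n\log n)$ predictions.

Finally, $P_t$ contains every $u$ with $\ell_u+D\le t$ and no $u$ with $\ell_u>t$. At most $2D+1$ elements are undecided. So all prefix sets lie in a known family of size $n2^{O(k)}$, and Lemma~\ref{lem:dp} applies.
\end{proof}

\subsection{Above $1/4$, the ordering is not determined}

Partition $V$ into \emph{chains} $A^1,\dots,A^r$, where $A^i=(a^i_1,a^i_2,\dots)$. The \emph{chain predictions} follow the order of each chain, and between chains they alternate:
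\[
q(a^i_j,a^{i'}_{j'})=(-1)^{j+j'}\qquad\text{for }i<i'.
\]
We will use the following property, which holds for any ordering.
\begin{quote}
$(*)$ Let $I$ be a set of consecutive elements of a chain that does not contain $u$, all lying on the same side of $u$. Then at most $(|I|+1)/2$ of the predictions between $u$ and $I$ are wrong.
\end{quote}

\begin{proposition}\label{prop:chains}
Let $r\ge2$ and $p>\frac12-\frac1{2r}$. For a constant $k$ and infinitely many $n$, there are predictions for which the $(p,k)$-faithful orderings have $\Omega(n^{r-1})$ distinct prefix sets, where the implied constant may depend on $r$. For $r=2$, the positions of some element in two of these orderings differ by $\Omega(n)$.
\end{proposition}

\begin{proof}
Choose an integer $s$ with $\frac12(1-\frac s{rs+1})\le p$. For $T\ge1$, take $r$ chains of length $(rs+1)T$ with the chain predictions. Consider the orderings that respect every chain and consist of $rT$ consecutive blocks, where each block has $s$ elements of every chain and one extra element. Each chain supplies $T$ of the extra elements.

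A window of $u$ of length $d$ contains at least $d/(rs+1)-2$ whole blocks, and so at least $sd/(rs+1)-2s$ elements of the chain of $u$. By $(*)$, it has at most $pd+s+r$ wrong predictions. So the predictions are $(p,s+r)$-faithful to all these orderings.

The extra elements of the first $T$ blocks can be divided among the chains in any way. This gives $\binom{T+r-1}{r-1}=\Omega(n^{r-1})$ prefix sets. Now let $r=2$. If these extra elements all come from $A^1$, then $a^1_{sT+T}$ has position at most $(2s+1)T$. If they all come from $A^2$, its position is at least $(2s+1)T+T$.
\end{proof}

The case $r=2$ is Theorem~\ref{thm:threshold}(b). Taking the largest $r<1/(2\eps)$ shows that, for small $\eps$, the exponent of $n$ in Theorem~\ref{thm:list} must be $\Omega(1/\eps)$.

\subsection{Above $1/4$, almost quadratically many predictions are needed}

We prove Theorem~\ref{thm:threshold}(c). We build an instance with many copies of a hard problem, any one of which may be solved by an optimal tour. The predictions will be the chain predictions for two chains, except in one small hidden region where they help with one copy.

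We reduce from Exact Cover by 3-Sets in which every element lies in at most three triples, an NP-complete problem~\cite{GJ}. Let the ground set be $\{x_1,\dots,x_\nu\}$. We may assume that $\nu$ is large and divisible by $3$, and that $\delta\le1$. Fix an integer $s$ with $p_0:=\frac14+\frac1{4s}<p$. Let $m$ be the least multiple of $3s$ that is at least $\nu^{3/\delta}$, and let $T=m\nu/(3s)$.

\paragraph{Items and groups.}
A \emph{gadget} has items $x_1,\dots,x_\nu,y_1,\dots,y_{2\nu}$. Its \emph{groups} are the given triples, the \emph{default} triples $D_i=\{y_{2i-1},y_{2i},x_i\}$ for $1\le i\le\nu$, and the sets
\[
E_0=\{y_1\},\qquad E_i=\{y_{2i},y_{2i+1}\}\quad(1\le i<\nu),\qquad E_\nu=\{y_{2\nu}\}.
\]
The default triples partition the gadget. A partition into groups that uses $E_0$ cannot use $D_1$, so it uses $E_1$, so it cannot use $D_2$, and so on. It therefore consists of all the $E_i$ and an exact cover of $\{x_1,\dots,x_\nu\}$. Conversely, every exact cover gives such a partition, with $4\nu/3+1$ groups.

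Take $m$ copies of the gadget and $3\nu(m-1)+T+12\nu+9$ \emph{dummy} items, each of which forms a group by itself. Fix an order inside every group. A \emph{valid sequence} is a sequence of groups that partitions the items and includes a copy of $E_0$. One exists if and only if an exact cover exists.

\paragraph{The TSP instance.}
Give each item the states $(S,\beta)$, where $S$ is a group containing it and $\beta\in\{0,1\}$. There are at most eight, and we repeat states so that they are indexed by $\mathbb Z_8$. State $(S,\beta)$ of $u$ \emph{may be followed by} state $(S',\beta')$ of $v\neq u$ in two cases:
\begin{itemize}
\item $S'=S$, $\beta'=\beta$, and $v$ comes right after $u$ in $S$;
\item $u$ is last in $S$, $v$ is first in $S'$, and $\beta'=1$ exactly when $\beta=1$ or $S'$ is a copy of $E_0$.
\end{itemize}
Add a start item with eight identical states. It may be followed as if it were the last item of a group with $\beta=0$, and it may follow only the last item of a group with $\beta=1$. A cyclic arrangement of all items, with one state each and allowed transitions, is then the same thing as a valid sequence.

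Let $K$ be the number of items, including the start item. Following Noon and Bean~\cite{NB}, create a node $(v,a)$ for each item $v$ and each $a\in\mathbb Z_8$. The arc $(v,a)\to(v,a+1)$ costs $0$. The arc $(u,a-1)\to(v,a')$ costs $1$ if state $a$ of $u$ may be followed by state $a'$ of $v$. All other arcs cost $2$. A tour must enter every item, so it costs at least $K$. It costs exactly $K$ if and only if it enters each item once, by an arc of cost $1$, and then runs along the arcs of cost $0$. Such a tour leaves an item from $(v,a-1)$ if it entered at $(v,a)$. So the tours of cost $K$ correspond to valid sequences.

To make the instance symmetric, replace each node $c$ by three cities $c^-,c^0,c^+$, as in~\cite{Karp}. The edges $c^-c^0$ and $c^0c^+$ have length $0$, the edge $c_1^+c_2^-$ for $c_1\ne c_2$ has the cost of the arc $c_1\to c_2$, and all other edges have length $K+1$. Tours of length at most $K$ correspond to directed tours of the same cost. Adding $K+1$ to every length gives a metric with the same optimal tours.

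The instance has $n=24K=\Theta(m\nu)$ cities. If an exact cover exists, then every optimal tour reveals one, and every valid sequence gives an optimal tour in which the $24$ cities of each item are consecutive.

\paragraph{The predictions.}
We first define predictions on items. Let chain $A$ list the gadgets one after another, each in the order $D_1,\dots,D_\nu$, and let chain $B$ list the dummies. Let $q_0$ be the chain predictions for $A$ and $B$. The start item is always placed first and predicted to be first, so we ignore it. Note that $q_0$ is computable in polynomial time.

Suppose that an exact cover exists, and fix one. For $m/3<i\le2m/3$ and $0\le j\le T$, define a valid sequence $\sigma_{i,j}$ as follows. The gadgets appear one after another, and the dummies are used in the order of $B$.
\begin{itemize}
\item Every gadget except the $i$-th is listed by its default triples in the order of $A$, each followed by three dummies.
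\item Among the first $m/3$ gadgets, there is a slot after every $s$-th triple, which makes $T$ slots. The first $j$ of them receive one extra dummy each. The last $m/3$ gadgets likewise have $T$ slots, and the first $T-j$ of them receive one extra dummy each.
\item The $i$-th gadget is listed by the groups of the partition that uses $E_0$, each followed by nine dummies. Call this stretch of positions $H$. Its length is $15\nu+9$.
\end{itemize}
This uses all the dummies. Let $Z$ be the set of positions within distance $\Lambda=\lceil|H|/(p-p_0)\rceil$ of $H$. Obtain $q_{i,j}$ from $q_0$ by making correct, with respect to $\sigma_{i,j}$, every prediction between an item of $A$ and an item of $B$ that both lie in $Z$.

We claim that $q_{i,j}$ is $(p,4)$-faithful to $\sigma_{i,j}$. A wrong prediction is either between the two chains or inside the $i$-th gadget. An interval $I$ of positions that avoids $H$ contains at most $|I|/2+|I|/(2s)+2$ items of either chain, and they are consecutive in that chain. So if $I$ lies on one side of an item $u$, then by $(*)$ at most $p_0|I|+2$ predictions between $u$ and $I$ are wrong. Now take a window of $u$ of length $d$, and let $I'$ be the interval formed by the window and $u$.
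\begin{itemize}
\item If $I'$ avoids $H$, there are at most $p_0d+2$ wrong predictions.
\item If $I'\subseteq Z$, only items of the $i$-th gadget can be predicted wrongly. Each group has at most three items and is followed by nine dummies, so the window contains at most $d/4+3$ such items.
\item Otherwise $I'$ meets $H$ and leaves $Z$, so $d\ge\Lambda$. The window consists of at most two intervals avoiding $H$ and at most $|H|\le(p-p_0)d$ further positions. So there are at most $pd+4$ wrong predictions.
\end{itemize}
This proves the claim.

Two cities of different items inherit the prediction of their items, and predictions inside an item are fixed arbitrarily. A window of $d$ cities contains at most $23$ cities of the same item and meets at most $d/24+1$ other items. It therefore has at most $23+24\,(p(d/24+1)+4)\le pd+131$ wrong predictions. So each $q_{i,j}$ is $(p,131)$-faithful to an optimal tour.

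\paragraph{The simulation.}
Choose $(i,j)$ uniformly among the $\Omega(m^2\nu)$ possibilities. Fix items $a\in A$ and $a'\in B$. Their prediction in $q_{i,j}$ differs from that in $q_0$ only if both lie in $Z$, and $|Z|=O(\nu)$. The item $a$ lies in $Z$ for only $O(1)$ values of $i$. Exactly $3\nu(i-1)+j$ dummies precede $H$, so for each $i$ the item $a'$ lies in $Z$ for only $O(\nu)$ values of $j$. Hence any fixed prediction is changed with probability $O(1/m^2)$.

Suppose that an algorithm as in Theorem~\ref{thm:threshold}(c) exists. Run it with the predictions $q_0$, and stop it if it exceeds its bound on time or on predictions read. This run is independent of $(i,j)$. So it reads a prediction on which $q_0$ and $q_{i,j}$ differ with probability
\[
O(n^{2-\delta}/m^2)=O(\nu^2m^{-\delta})=O(1/\nu)\le1/6 .
\]
If it reads none, it coincides with the run on $q_{i,j}$ with the same random bits. It therefore returns an optimal tour, and with it an exact cover, with probability at least $2/3-1/6=1/2$. An exact cover can be verified, and $n$ is polynomial in $\nu$. Hence $\NP=\RP$. \qed

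\subsection{The hypothesis of Theorem~\ref{thm:main} cannot be dropped}

\begin{proposition}\label{prop:half}
Unless $\NP=\RP$, no randomized polynomial time algorithm solves TSP with probability $2/3$ whenever the predictions are $(1/2,1)$-faithful to an optimal tour. Moreover, for $n\ge k/\eps$, the family $\mathcal P$ of Theorem~\ref{thm:list} can have at least $2^{\lfloor(k-1)/(2\eps)\rfloor}$ members.
\end{proposition}

\begin{proof}
Take $s$ pairs of twins and use the chain predictions, with each pair as a chain. Consider any ordering in which twins are adjacent. A window of $u$ consists of whole pairs, possibly the twin of $u$, and possibly half of one more pair. Each whole pair contributes exactly one wrong prediction. So a window of length $d$ has at most $d/2+1$ wrong predictions.

For the first statement, take a metric TSP instance and give each city a twin at distance $0$. Some optimal tour keeps twins adjacent, so these predictions are $(1/2,1)$-faithful to it. They can be written down without solving the instance.

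For the second statement, let $s=\lfloor(k-1)/(2\eps)\rfloor$. Append $n-2s$ elements in a fixed order, with correct predictions. A window of length $d$ then has at most
\[
\tfrac12\min\{d,2s\}+1\le(1/2-\eps)d+2\eps s+1\le(1/2-\eps)d+k
\]
wrong predictions. Every union of pairs is a prefix set of such an ordering.
\end{proof}

Definition~\ref{def:faithful} constrains every element at every scale, and neither requirement can be replaced by an average unless $\NP=\RP$. To see this, take an instance of Maximum Acyclic Subgraph on $\nu$ vertices and add isolated vertices, which may be placed anywhere.

First, place $\nu^C$ isolated vertices after the original ones, for a large constant $C$. Without solving the instance, we can give predictions that are correct except between original vertices. Every element then has at most $n^{1/C}$ wrong predictions in total, so a small overall error rate for each element does not suffice.

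Second, place $s$ isolated vertices after each original vertex, for a large constant $s$. Without solving the instance, we can give predictions that are correct between isolated vertices. Every interval of $d$ positions then contains at most $d^2/s+d$ wrong pairs, so a small error rate in each interval does not suffice either.

\end{document}
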